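# Constructing Runaway Onsager Dynamics in Confining Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned stochastic models are often given an Onsager structure in the expectation that a confining potential will keep them stable. The dissipation law behind this expectation only limits the mean energy to linear growth. Here we show that this limit is attained in three or more dimensions, by smooth potentials with quadratic growth and bounded Hessian. In these dimensions we prove a dichotomy for smooth, nondegenerate coefficients that are constant or periodic. If the fluctuation–dissipation relation and one curl condition hold, every such potential has an equilibrium of Gibbs type. Otherwise, some such potential makes the energy grow at a linear rate, almost surely and from every initial state. For constant coefficients the potential can have a single critical point, and for each $p<1$ one such potential gives growth faster than $t^p$ at all low temperatures. In one or two dimensions, the same class of potentials allows only logarithmic growth, for any uniformly positive mobility and bounded noise.

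---

A model fitted to short trajectories is usually run for much longer than it was observed. Its long-time behavior must then be secured by its structure. A common choice is to make the drift dissipate a potential that grows at infinity. Without noise this works, because a trajectory cannot leave the sublevel set in which it starts. This principle underlies OnsagerNet [1] and its extension to fields [2].

There are two ways to add noise to such a model. One ties the noise to the mobility and corrects the drift so that a Gibbs measure is invariant [3, 4]. The other fits the noise as a separate unknown. Chen et al. [5] take the second route to build a three-coordinate model of polymer stretching. They derive a dissipation law, and infer from it that compact sublevel sets confine the dynamics on average at low temperature.

In this paper, we determine how far that dissipation law can be improved. With three or more coordinates, its linear bound on the energy is optimal. Confinement can fail at every low temperature, even when the coefficients are constant and all noiseless trajectories converge to one point. For smooth, nondegenerate periodic coefficients, we identify exactly when this kind of runaway is excluded for every confining landscape. With one or two coordinates, the linear bound improves to a logarithmic one.

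Our construction draws on two lines of work. Directed transport by unequal temperatures is classical [6, 7], and has been studied in channels of varying width [8]. The drift that noise induces along a manifold of equilibria was analyzed by Katzenberger [9], and for stochastic gradient descent by Li, Wang and Arora [10]. Separately, Whitney [11] found a function that is not constant on an arc of critical points. Its consequences for perturbed gradient flows appear in Hurley [12], and Tadić and Doucet [13] use Sard-type theorems to control biased gradient searches that stay bounded. It is also known that additive noise can destabilize a general vector field [14], and that anisotropic noise changes the stationary law of a gradient system [15]. We go further in two respects. First, we destroy the stationary law altogether while keeping a gradient drift, a bounded Hessian and a single, quadratically confining well. We know of no earlier example of this kind. Second, we find the exact condition on periodic coefficients, and the exact dimension, at which linear runaway becomes possible.

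## Results

We study the Itô equation of [5], with the temperature $\epsilon>0$ made explicit:

$$
dZ=-\big(M(Z)+W(Z)\big)\nabla V(Z)\,dt+\sqrt{\epsilon}\,\sigma(Z)\,dB,\qquad Z(t)\in\mathbb R^d. \tag{1}
$$

The mobility $M$ is symmetric positive definite and $W$ is antisymmetric. We write $A=M+W$ and $\Theta=\sigma\sigma^T/2$. A smooth potential is called *confining* if, for some $\beta,\Lambda>0$,

$$
V(z)\ge\beta|z|^2,\qquad \|\nabla^2V(z)\|\le\Lambda\qquad\text{for all }z. \tag{2}
$$

The first inequality is built into the architecture of [5]. For constant coefficients, the second makes the drift globally Lipschitz.

**The dissipation law.** When $\sigma$ is bounded, the identity in [5, Theorem 2] gives

$$
\mathbb EV(Z(t))\le V(Z(0))+\Lambda\,(\sup\operatorname{tr}\Theta)\,\epsilon t. \tag{3}
$$

That theorem also shows that the mean energy is non-increasing if $M\succeq\alpha I$ and $\epsilon\,\Theta:\nabla^2V\le\alpha|\nabla V|^2$ everywhere. For nondegenerate noise, no confining potential meets this hypothesis, since the strong maximum principle at a minimum would force $V$ to be constant. The question is therefore whether Eq. (3) can be improved.

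**A criterion for stability.** Put $\omega=A^{-1}\operatorname{div}A$, where $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. We call the coefficients *consistent* if

$$
\Theta=\theta M\ \text{ for a constant }\theta>0,\qquad\text{and}\qquad \omega\ \text{ is a gradient on }\mathbb R^d. \tag{4}
$$

The first condition is the fluctuation–dissipation relation. The second is automatic for constant coefficients.

Let $d\ge3$, and let the coefficients be smooth, nondegenerate and periodic. If they are consistent, every confining potential yields an invariant probability measure. If they are not, then at each temperature some confining potential satisfies

$$
\liminf_{t\to\infty}\frac{V(Z(t))}{t}>0\qquad\text{almost surely, from every initial state} \tag{5}
$$

(Theorem 1 in Methods). The fluctuation–dissipation relation alone is not enough. An arbitrarily small, state-dependent $W$ can cause runaway under isotropic noise (Example 2).

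**Runaway from a single well.** A confining potential is a *single well* if its only critical point is a nondegenerate minimum at the origin, with value zero. Every noiseless trajectory then converges to the origin. For $d\ge3$ and any constant, nondegenerate, inconsistent coefficients, we construct single wells $V_\epsilon$, with $\beta$ and $\Lambda$ independent of $\epsilon$, such that

$$
c\,\epsilon t\le\mathbb EV_\epsilon(Z(t))\le C\epsilon t\qquad\text{for all }t\ge0\text{ and }\epsilon>0,\text{ when }Z(0)=0. \tag{6}
$$

Thus Eq. (3) is sharp in both time and temperature. Fixing the landscape first and then lowering the temperature does not restore stability. For each $p<1$, one single well has energy growing faster than $t^p$ at every $\epsilon\in(0,1]$ (Theorem 2).

**The role of dimension.** The landscape contains an infinite valley whose floor rises gently. Short bends placed along it rectify thermal fluctuations and carry the state uphill. To reconcile a steady climb with quadratic growth, the floor must have length of order $L^2$ inside a ball of radius $L$. The Hessian bound also requires parts of the floor whose heights differ by a large amount $h$ to be at least of order $\sqrt h$ apart.

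Three dimensions leave room for such a curve. In the plane, a sharp form of Sard's theorem provides barriers at every energy scale. For $d\le2$, uniformly positive $M$ and bounded $\sigma$, we prove that every confining potential satisfies

$$
\mathbb E\sup_{s\le t}V(Z(s))\le2V(Z(0))+C\epsilon\log(2+t) \tag{7}
$$

(Theorem 3). The Ornstein–Uhlenbeck process shows that the logarithm is needed.

## Discussion

With three or more coordinates, a stability guarantee for Eq. (1) cannot rest on dissipation, confinement and a Lipschitz drift alone. Nor can it be read off from the list of minima and saddles. One must restrict the landscape further or constrain the coefficients. The formulations in [3, 4] do the latter, by imposing the fluctuation–dissipation relation and adding a divergence term to the drift. Examples 1 and 2 show that omitting either ingredient can cause runaway.

Our potentials are not finite neural networks, and we do not claim that the trained polymer model of [5] is unstable. Periodicity ensures that a failure of Eq. (4) recurs throughout space, and we have not classified general coefficients. When periodic coefficients are non-constant and violate the fluctuation–dissipation relation, our potential may have many local minima. We also leave open whether one single well can give exactly linear growth at all low temperatures.

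## Methods

**Theoretical setting.** The generator of Eq. (1) is

$$
\mathcal Lf=-\nabla f\cdot A\nabla V+\epsilon\,\Theta:\nabla^2f .
$$

For confining $V$ and bounded $\sigma$, the function $\mathcal LV$ is bounded above, so solutions do not explode. The letters $c,C$ denote positive constants independent of position, and $f\asymp g$ means $cg\le f\le Cg$. A map has *bounded derivatives* if each derivative of positive order is bounded.

**Assumption 1.** The dimension is $d\ge3$. The coefficients $M,W,\sigma$ are smooth and $\mathbb Z^d$-periodic, which includes constant coefficients. The matrices $M$ and $\Theta$ are positive definite everywhere.

**Example 1.** Take $M=I$, $W=0$ and a constant diagonal $\sigma$ whose diagonal entries are positive and not all equal. Then Eq. (1) is a gradient flow with additive noise, and the first condition in Eq. (4) fails.

**Example 2.** Take $M=\Theta=I$ and $W=w(z_1)(e_1e_2^T-e_2e_1^T)$, with $w$ smooth, periodic and non-constant. Then $\omega=(ww',-w',0,\dots,0)/(1+w^2)$. Hence $\partial_1\omega_2-\partial_2\omega_1=-(\arctan w)''\not\equiv0$, and only the second condition in Eq. (4) fails.

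For constant coefficients we always reduce to $M=I$ by the substitution $z=M^{1/2}z'$. This preserves the form of Eq. (1), consistency, and the classes of potentials above.

**Folded valleys.** Fix $q\in[2,3)$. A *valley* is a pair of smooth functions $N\ge0$ and $S$ on $\mathbb R^d$ with the following properties, where $\rho=(1+N)^{1/2}$.

- **(V1)** $|\nabla N|^2\asymp N$.
- **(V2)** $|\nabla^kN|\le C_k\rho^{2-k}$ and $|\nabla^kS|\le C_k\rho^{q-k}$ for all $k\ge1$.
- **(V3)** $|S|+\rho^q\asymp1+|z|^q$.
- **(V4)** The *floor* $\{N=0\}$ is the image of a curve $\gamma:\mathbb R\to\mathbb R^d$ with bounded derivatives, $\gamma(0)=0$ and $S(\gamma(s))=s$.

By (V1), $\sqrt N$ is Lipschitz, and steepest descent from $z$ reaches the floor within length $C\sqrt{N(z)}$. Hence $N$ is comparable to the squared distance from the floor.

By (V2) and (V4), $|s-s'|\le C|\gamma(s)-\gamma(s')|$ whenever the latter distance is at most one. The floor therefore has speed bounded below, bounded curvature and a tubular neighborhood of uniform radius.

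Dilations take valleys to valleys. So does any diffeomorphism that fixes the origin, equals the identity beyond a bounded distance from the floor, and has bounded derivatives together with its inverse.

The first lemma adapts Whitney's self-similar construction [11] to large scales, without creating critical points of $N$ off the floor.

**Lemma 1.** *Valleys exist for all $d\ge3$ and $q\in[2,3)$.*

*Proof.* Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbb B$ be the closed unit ball. Take a large integer $m$ and put $b=m^{1/q}$. Since $q<d$, the interior of $\mathbb B$ contains $m$ disjoint balls $\mathbb B_i=\zeta_i+b^{-1}\mathbb B$, with centers $\zeta_i=(x_i,y_i)$ and $\zeta_2=0$.

Choose $-\frac12<a_1<\dots<a_m<\frac12$ and a small $\lambda>0$. There is a diffeomorphism $G=(G_x,G_y)$ of $\mathbb R^d$, supported in the interior of $\mathbb B$, such that

$$
G(z)=\big(a_i+\lambda(x-x_i),\ y-y_i\big)\qquad\text{near }\mathbb B_i .
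$$

This is the disc theorem [16, Ch. 8, §3]: two orientation-preserving embeddings of finitely many disjoint closed $d$-balls into an open $d$-ball, $d\ge2$, differ by a compactly supported diffeomorphism.

Set $N_*=\frac12|G_y|^2$, so that $|\nabla N_*|^2\asymp N_*$. Its zero set $\gamma_*$ follows the $x$-axis outside $\mathbb B$. It crosses $\mathbb B_1,\dots,\mathbb B_m$ in order, along their diameters in the positive $x$-direction. Let $2+\ell$ be the length of $\gamma_*\cap\mathbb B$.

Fix a smooth $h$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Choose smooth functions $s_*,w_*$ as follows.

- Near the complement of $\operatorname{int}\mathbb B$, $s_*=x+\ell h(x)$ and $w_*=h(x)$.
- Near $\mathbb B_i$, $s_*=x+\text{const}$ and $w_*=\big(i-1+h(b(x-x_i))\big)/m$.
- Along $\gamma_*$, $s_*$ is an arclength parameter. Near $\gamma_*\setminus\bigcup_i\operatorname{int}\mathbb B_i$, $w_*$ is locally constant.

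These prescriptions agree where they overlap, so a partition of unity supplies $s_*$ and $w_*$.

Start with $N_0=\frac12|y|^2$, $S_0=x$ and $\ell_0=0$. Put $\ell_j=m\ell_{j-1}+\ell b^j$, so that $\ell_j\le Cm^j$. Outside the balls $b^j\mathbb B_i$, define

$$
N_j(z)=b^{2j}N_*(z/b^j),\qquad S_j(z)=b^js_*(z/b^j)+m\ell_{j-1}\,w_*(z/b^j). \tag{8}
$$

On $b^j\mathbb B_i$, define $N_j=N_{j-1}(z-b^j\zeta_i)$ and $S_j=S_{j-1}(z-b^j\zeta_i)+\text{const}$.

At each stage, $N_j=\frac12|y|^2$ and $S_j=x+\ell_jh(x/b^j)$ near the boundary of $b^j\mathbb B$. At the next stage, Eq. (8) has exactly this form near the boundary of each smaller ball, up to a translation and an additive constant in $S$. The pieces therefore join smoothly.

Since $\zeta_2=0$, the functions $N_j$ and $S_j-S_j(0)$ stabilize on bounded sets. Call their limits $N$ and $S$. The floor is a single curve with arclength parameter $S$. It consists of segments and enlarged pieces of $\gamma_*$, which gives (V4).

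Space is tiled by translates of $\mathbb B$, carrying $(N_0,S_0)$, and translates of $b^j(\mathbb B\setminus\bigcup_i\mathbb B_i)$, carrying Eq. (8), up to constants in $S$. Property (V1) is invariant under the scaling in Eq. (8). On a tile of level $j$ we have $\rho\le Cb^j$. Together with (V1), this gives (V2) for $N$ and for the first term of $S_j$. The $k$th derivatives of the second term are $O(b^{j(q-k)})$, and they vanish unless $\rho\asymp b^j$. This proves (V2), and with it the upper bound in (V3).

For $j\ge1$, the part of the floor inside $b^j\mathbb B$ is an arc through the origin. It crosses $b^j\mathbb B_1$ on one side of the origin and $b^j\mathbb B_m$ on the other, and each crossing has length at least $2m^{j-1}$. Hence $|z|^q\le C(1+|S|)$ on the floor. Steepest descent of $N$ from a general point changes $z$ by $O(\rho)$ and $S$ by $O(\rho^q)$. This proves (V3). ∎

A *bend* is a graph $\{(x,g(x)):|x|\le2\}$, oriented by increasing $x$, where $g:\mathbb R\to[-2,2]^{d-1}$ is smooth and supported in $(-2,2)$.

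**Lemma 2.** *There is $L_0=L_0(d,q)$ with the following property. For every bend, there is a valley whose floor consists of $\mathbb Z^d$-translates of that bend, joined by arcs of length at most $L_0$.*

*Proof.* Put $r_0=100\sqrt d$, and dilate the valley of Lemma 1 by a large factor. In each ball of radius $3r_0$ centered on the floor, the floor is then a graph over its tangent line at the center. In adapted coordinates it reads $y=k(x)$, with $k$ small in $C^1$. Choose centers at arclength spacing $10r_0$, with the origin midway between two of them. The balls of radius $r_0$ about these centers are disjoint.

In each ball, apply $(x,y)\mapsto(x,y-\chi(z)k(x))$, where $\chi$ is a fixed cutoff equal to one on the concentric ball of radius $r_0/2$. This is a diffeomorphism because $k$ is small, and it straightens the floor within radius $r_0/3$.

Next apply the time-one maps of a cut-off rotation field and a cut-off constant field. Choose them to act rigidly within radius $r_0/5$, sending the tangent to $e_1$ and the center to a nearest lattice point $n$. The floor now meets $n+[-3,3]^d$ exactly in its axis. These steps do not involve $g$, and they determine $L_0$.

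Finally, apply the time-one map of the field $\chi_1(z-n)\,(0,g(x-n_1))$, where $\chi_1$ is supported in $(-3,3)^d$ and equals one on $[-2,2]^d$. This inserts the bend. All these maps and their inverses have derivative bounds independent of the ball, so the result is a valley. ∎

**Transport along the valley.** We now construct a function $\Phi$ that measures progress along the floor and increases on average.

**Lemma 3.** *Let Assumption 1 hold, with inconsistent coefficients. There are a valley $(N,S)$ and smooth functions $F,\Phi$ such that $|\nabla\Phi|\le C\rho^{q-1}$ and*

$$
-\nabla\Phi\cdot A\nabla N\ge cN\rho^{q-2}, \tag{9}
$$

$$
\Theta:\nabla^2\Phi-\nabla\Phi\cdot A\nabla F\ge c-CN\rho^{q-2}. \tag{10}
$$

*The function $\Phi$ is unbounded above on the floor. The function $F$ is bounded, has bounded derivatives, and is supported within a bounded distance of the floor. If the coefficients are constant, or if $\Theta=\theta M$ for a constant $\theta$, then $F=0$.*

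*Proof.* *Step 1: expansion near a floor.* Consider any valley, and let $\Gamma(s)$ parametrize its floor by arclength, with tangent $e=\Gamma'$. Write nearby points as $\Gamma(s)+\nu$ with $\nu\perp e$. We identify $\nu$ with its coordinates in a parallel orthonormal normal frame.

Put $D=|\nu|^2/2$, so that $\nabla D=\nu$, and let $Y$ denote differentiation along $A\nabla D$. Let $A_\perp(s)$ be the compression of $A(\Gamma(s))$ to the normal space. Its symmetric part is uniformly positive definite. We have $Ys=O(|\nu|)$. If $p(s,\nu)$ is a homogeneous polynomial of degree $k\ge1$ in $\nu$, then

$$
Yp=A_\perp\nu\cdot\partial_\nu p+O(|\nu|^{k+1}).
$$

On such polynomials, the operator $A_\perp\nu\cdot\partial_\nu$ has the inverse $p\mapsto\int_0^\infty p(s,\exp(-tA_\perp)\nu)\,dt$. Solving degree by degree gives $\tau=s+p_1+p_2$, with $p_k$ of degree $k$, and a quadratic $Q$ such that

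$$
Y\tau=O(|\nu|^3),\qquad YQ=D+O(|\nu|^3). \tag{11}
$$

Both functions have bounded derivatives in a uniform tube, and all error terms are uniform in $s$.

On the floor, set $\xi=\nabla\tau$, $\mu=\xi\cdot M\xi$ and $\kappa=\xi\cdot\Theta\xi$. We have $\xi\cdot e=1$, and Eq. (11) gives $\xi\cdot A\nu=0$ for all normal $\nu$. Hence

$$
A^T\xi=\mu e,\qquad \mu=(e\cdot A^{-T}e)^{-1}.
$$

In particular $\mu\asymp\kappa\asymp1$. Define three functions of $s$ by

$$
a=\frac{\Theta:\nabla^2\tau}{\kappa},\qquad r_1=\frac{\mu}{\kappa},\qquad r_2=r_1\,\Theta:\nabla^2Q .
$$

Let $f,u,v$ be bounded functions on $\mathbb R$ with bounded derivatives. Let $\varphi'=\exp v$ and $\delta>0$, and put

$$
\widetilde N=\exp(u(\tau))\,D,\qquad \widetilde\Phi=\varphi(\tau)-\varphi'(\tau)\big(\mu(\tau)u'(\tau)+\delta\big)Q .
$$

We have $\nabla\widetilde N=\exp(u)(\nabla D+u'D\nabla\tau)$ and $\nabla\widetilde\Phi\cdot A\nabla\tau=\varphi'\mu+O(|\nu|)$. By Eq. (11) the terms containing $u'$ cancel, leaving

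$$
-\nabla\widetilde\Phi\cdot A\nabla\widetilde N=\delta\exp(u+v)\,D+O(|\nu|^3). \tag{12}
$$

On the floor, direct differentiation gives

$$
\Theta:\nabla^2\widetilde\Phi-\nabla\widetilde\Phi\cdot A\nabla[f(\tau)]=\kappa\varphi'\,\big(v'+J-\delta r_2/\mu\big),\qquad J=a-r_1f'-r_2u'. \tag{13}
$$

*Step 2: choice of the bend.* We take the valley from Lemma 2, and let $s_j$ be the parameter at the start of the $j$th bend. We claim that the bend, $f$ and $u$ can be chosen so that

$$
\int_{s_j}^{s_{j+1}}J\,ds\ge1\qquad\text{for all }j. \tag{14}
$$

*(a) The coefficients are non-constant and $\Theta$ is not a constant multiple of $M$.* The value of $r_1$ is a continuous function of position and tangent, periodic in the first and even in the second. It is non-constant, because $\xi\parallel A^{-T}e$ ranges over all directions. It therefore takes different values at two pairs $(z,e)$ with $z\in(-2,2)^d$, $e\cdot e_1>0$ and distinct $x$-coordinates. Choose a bend through both points with these tangents.

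Take $u=0$. Put $f=\lambda\chi r_1'$ on each bend and $f=0$ elsewhere, where $\chi\ge0$ is a fixed bump inside the bend with $\int\chi(r_1')^2>0$. Each bend contributes

$$
-\int r_1f'=\lambda\int\chi(r_1')^2 .
$$

Both $a$ and the gaps $s_{j+1}-s_j$ are bounded independently of $\lambda$. So Eq. (14) holds for large $\lambda$.

*(b) The coefficients are constant.* Here $M=I$ and $\Theta$ is not scalar. We use the argument of (a) with $f=0$ and $u=\lambda\chi r_2'$. It suffices to show that $r_2$ is a non-constant function of $e$.

The symmetric part of $A_\perp$ is the identity, so $Q=D/2$ and

$$
r_2=\frac{|\xi|^2}{2\,\xi\cdot\Theta\xi}\;e\cdot\widehat\Theta e,\qquad \widehat\Theta=(\operatorname{tr}\Theta)I-\Theta\succ0 .
$$

If $r_2$ were constant, we would have the polynomial identity

$$
|\xi|^2\,\big(\xi\cdot A\widehat\Theta A^T\xi\big)=2r_2\,(\xi\cdot\Theta\xi)\,|A^T\xi|^2 .
$$

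The polynomial $|\xi|^2$ is irreducible over $\mathbb R$ and does not divide $\xi\cdot\Theta\xi$. It must divide $|A^T\xi|^2$. Thus $A$ is a positive multiple of an orthogonal matrix $O$, and $O\widehat\Theta O^T=2r_2\Theta$.

Let $w$ be a unit eigenvector for the smallest eigenvalue of $\Theta$. It belongs to the largest eigenvalue of $\widehat\Theta$, so $Ow$ belongs to the largest eigenvalue of $\Theta$. Hence $w\cdot Aw=0$, which contradicts $w\cdot Aw=|w|^2=1$.

*(c) We have $\Theta=\theta M$, but $\omega$ is not a gradient.* Take $f=u=0$. Every smooth function $k$ satisfies

$$
M:\nabla^2k=\operatorname{div}(A^T\nabla k)-\omega\cdot A^T\nabla k . \tag{15}
$$

The field $X=A^T\nabla\tau$ equals $\mu e$ on the floor, and $X\cdot\nu=O(|\nu|^3)$ by Eq. (11). So $\nu\cdot(\nabla X)\nu=0$ on the floor for every normal vector $\nu$. Consequently $\operatorname{div}X=e\cdot(\mu e)'=\mu'$ there, and Eq. (15) gives

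$$
a=(\log\mu)'-\omega\cdot e .
$$

By periodicity, $\mu(s_j)$ does not depend on $j$. The integral in Eq. (14) is therefore at least $-\int_{\rm bend}\omega\cdot dz-L_0\sup|\omega|$.

Some $\partial_i\omega_k-\partial_k\omega_i$ is not identically zero. Since $d\ge3$, we may label the coordinates so that $i,k\ne1$. By Green's theorem, some slice $\{x=x_0\}$ of $(-2,2)^d$ contains a loop with $\oint\omega\cdot dz<0$.

Let $g$ travel from zero to this loop, circle it $n$ times and return along the same path, while $x$ crosses a short interval around $x_0$. As the interval shrinks, $\int_{\rm bend}\omega\cdot dz$ tends to $n\oint\omega\cdot dz$ plus the integral along the axis. Since $L_0$ does not depend on the bend, Eq. (14) holds for large $n$.

*Step 3: choice of $v$ and $\delta$.* Let $\mathcal J'=J$, and put

$$
v(s)=\frac1L\int_0^L\big(\mathcal J(s+x)-\mathcal J(s)\big)\,dx .
$$

This function is bounded with bounded derivatives, and $v'+J$ is the average of $J$ over $[s,s+L]$. For large $L$, Eq. (14) bounds this average below by a positive constant. For small $\delta$, the right side of Eq. (13) is then uniformly positive. In a sufficiently thin uniform tube, the left sides of Eqs. (12) and (13) are thus at least $cD$ and $c$, respectively.

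*Step 4: extension to the whole space.* Subtract a constant from $u$ so that $\widetilde N\le N$ in the tube. This does not change $J$. Let $\chi$ be a non-increasing cutoff, equal to one near zero and with small support, and set

$$
\overline N=\chi(D)\widetilde N+(1-\chi(D))N,\qquad F=\chi(D)f(\tau).
$$

Taylor's formula gives $\nu\cdot\nabla N=2N+O(|\nu|^3)$, and likewise for $\widetilde N$. Since $\chi'(D)(\widetilde N-N)\ge0$, we obtain $\nu\cdot\nabla\overline N\ge\overline N\asymp|\nu|^2$ in a thin tube. So $(\overline N,S)$ is again a valley, and we rename $\overline N$ as $N$.

The function $\phi=\widetilde\Phi\circ\gamma$ is Lipschitz and unbounded above. With a fixed mollifier $k$, define $H(s,h)=\int\phi(s+hx)k(x)\,dx$ for $h\ge1$. Then $|\nabla H|\le C$ and $|\nabla^2H|\le C/h$. By (V2), the function $\Phi_0=H(S,\rho^q)$ satisfies

$$
|\nabla\Phi_0|\le C\rho^{q-1},\qquad|\nabla^2\Phi_0|\le C\rho^{q-2}. \tag{16}
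$$

The difference $\widetilde\Phi-\Phi_0$ is bounded in the tube. Hence $\Phi_1=\Phi_0+\chi(D)(\widetilde\Phi-\Phi_0)$ obeys the same bounds.

Choose $n_0>0$ so that $\chi(D)=1$ and the conclusions of Step 3 hold on $\{N\le2n_0\}$. Let $\Psi$ be smooth and non-decreasing, with $\Psi=0$ on $[0,n_0]$ and $\Psi'(n)=(1+n)^{q/2-1}$ for $n\ge2n_0$. Define $\Phi=\Phi_1-\lambda\Psi(N)$, which also obeys Eq. (16).

The new term adds $\lambda\Psi'(N)\,\nabla N\cdot M\nabla N\ge0$ to the left side of Eq. (9). On $\{N\ge2n_0\}$ it is at least $c\lambda N\rho^{q-2}$, while $\Phi_1$ contributes $O(N\rho^{q-2})$. So Eq. (9) holds for large $\lambda$. Finally, Eq. (10) follows from Step 3 on $\{N\le n_0\}$ and from Eq. (16) elsewhere. ∎

**Raising the floor.** With the objects of Lemma 3, put

$$
R=(S^2+\rho^{2q})^{1/2},\qquad V_0=N+\eta\,(R^{2/q}-1),\qquad V=V_0+\epsilon\,(F-\inf F). \tag{17}
$$

**Lemma 4.** *There are $\epsilon_0,c_1,C_1>0$ such that the following holds for all sufficiently small $\eta>0$ and all $\epsilon\in(0,\epsilon_0]$. The potential $V_0$ is a single well, $V$ is confining, and*

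$$
\mathcal L\Phi\ge c_1\epsilon-C_1\eta R^{2/q-1}. \tag{18}
$$

*Moreover, the martingale $\mathcal M_t=\Phi(Z(t))-\Phi(z)-\int_0^t\mathcal L\Phi(Z(s))\,ds$, with $Z(0)=z$, satisfies*

$$
\mathbb P\big(|\mathcal M_t|\ge\lambda t+K\text{ for some }t\big)\le C_\lambda\,\rho(z)^4/K\qquad(\lambda>0,\ K\ge1). \tag{19}
$$

*In particular, $\mathcal M_t/t\to0$ almost surely.*

*Proof.* We have $R\ge\rho^q$ and $R\asymp1+|z|^q$, and $R$ obeys the bounds in Eq. (16). Therefore

$$
|\nabla R^{2/q}|\le CR^{2/q-1}\rho^{q-1}\le C\rho,\qquad|\nabla^2R^{2/q}|\le C. \tag{20}
$$

Write $\nabla V_0=k_1\nabla N+k_2S\nabla S$, where $k_1\ge1$ and $k_2>0$. Near the floor, $|\nabla N|\asymp|\nu|$ and $\nabla N\cdot e=O(|\nu|^2)$, whereas $\nabla S\cdot e\ge c|\nabla S|>0$. So $\nabla N$ and $\nabla S$ are linearly independent on $\{0<N\le n_1\}$, for some $n_1>0$ independent of $\eta$. On $\{N\ge n_1\}$ we have $|\nabla N|\ge c\rho>\eta|\nabla R^{2/q}|$ for small $\eta$.

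Thus every critical point of $V_0$ has $N=S=0$, and is the origin. There $V_0=0$, and the Hessian $k_1\nabla^2N+k_2\nabla S\nabla S^T$ is positive definite. As $V_0$ is positive elsewhere and grows quadratically, it is a single well. It follows that $V$ is confining.

For small $\epsilon$, Eqs. (9), (10) and (20) give

$$
\mathcal L\Phi\ge c\epsilon+\tfrac c2N\rho^{q-2}-C\eta R^{2/q-1}\rho^{2q-2}.
$$

Where $N\ge1$, the last term has size at most $C\eta\rho^q\le2C\eta N\rho^{q-2}$, and is absorbed for small $\eta$. Where $N\le1$, the factor $\rho$ is bounded. This proves Eq. (18).

Similarly, $\mathcal LN\le-cN+C+C\eta\rho^2$, so $\mathcal L\rho^4\le C-c\rho^4$ for small $\eta$. Since $2q-2\le4$, Itô's formula and localization yield

$$
\mathbb E\mathcal M_t^2\le C\,\mathbb E\int_0^t\rho(Z(s))^4\,ds\le C\big(\rho(z)^4+t\big).
$$

Apply Doob's inequality on $[0,K]$ and on each interval $[2^jK,2^{j+1}K]$, and sum to obtain Eq. (19). Letting $K\to\infty$ and then $\lambda\to0$ gives the last claim. ∎

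**Stability and runaway.** We use two standard facts about non-explosive diffusions with smooth coefficients and nondegenerate noise. First, a probability density $\pi$ with $\int\pi\,\mathcal Lk=0$ for all $k\in C_c^\infty$ is invariant [17, Theorem 4.9.17]. Second, either every ball is hit almost surely from every initial state (*recurrence*), or $|Z(t)|\to\infty$ almost surely from every initial state [18].

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon>0$.*

1. *If the coefficients are consistent, with $\omega=\nabla\psi$, then Eq. (1) is recurrent for every confining $V$. It has an invariant probability density proportional to $\exp(-V/(\epsilon\theta)-\psi)$.*
2. *Otherwise, there is a confining $V$ for which Eq. (5) holds.*

*Proof.* In the consistent case, $\psi$ is Lipschitz because $\omega$ is periodic. The stated density $\pi$ is therefore integrable. By Eq. (15),

$$
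\mathcal Lk=\epsilon\theta\,\pi^{-1}\operatorname{div}(\pi A^T\nabla k).
$$

Hence $\pi$ is invariant, which excludes $|Z(t)|\to\infty$.

In the inconsistent case, apply Lemma 4 with $q=2$ at temperature $\epsilon_0$. For small $\eta$, Eq. (18) gives $\mathcal L\Phi\ge c$ everywhere. The gradient bound on $\Phi$ gives $\Phi\le C(1+|z|^2)\le C'(1+V)$. Thus

$$
C'\big(1+V(Z(t))\big)\ge\Phi(z)+ct+\mathcal M_t, \tag{21}
$$

and Eq. (5) follows. Multiplying the potential and the temperature by the same constant only rescales time. So $(\epsilon/\epsilon_0)V$ works at temperature $\epsilon$. ∎

**Theorem 2.** *Let Assumption 1 hold, with inconsistent coefficients. Suppose that they are constant, or that $\Theta=\theta M$ for a constant $\theta$.*

1. *The potential in Theorem 1(2) can be chosen to be a single well.*
2. *For each $p\in(0,1)$, there is one single well $V$ such that $V(Z(t))/t^p\to\infty$ almost surely, for every $\epsilon\in(0,1]$ and every initial state.*
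3. *If the coefficients are constant, there are single wells $V_\epsilon$ satisfying Eq. (6), with $\beta,\Lambda,c,C$ independent of $\epsilon$.*

*Proof.* Under these hypotheses $F=0$, so $V=V_0$ in Eq. (17). This proves the first claim.

For the second, choose $q\in(2,3)$ with $2/q>p$, and fix a small $\eta$. Let $\epsilon\le\epsilon_0$. Since $R\to\infty$ at infinity, Eq. (18) gives $\mathcal L\Phi\ge\lambda:=c_1\epsilon/2$ outside some closed ball $U$.

Start at a point of the floor where $\Phi>\max_U\Phi+K$. If the process first hits $U$ at time $t$, then $\mathcal M_t\le-\lambda t-K$. By Eq. (19), this has probability less than one for large $K$. The process is therefore not recurrent, and $|Z(t)|\to\infty$ almost surely from every initial state.

Hence $\mathcal L\Phi(Z(t))\ge\lambda$ for all large $t$, and $\liminf\Phi(Z(t))/t\ge\lambda$. Since $\Phi\le C(1+V)^{q/2}$, we obtain $V(Z(t))/t^p\to\infty$. Replacing $V$ by $V/\epsilon_0$ covers all $\epsilon\le1$.

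For the third claim, let $V$ be the single well from the first claim at temperature one, and start at the origin. Taking expectations in Eq. (21) gives $\mathbb EV(Z(t))\ge ct-C$. This expectation is also continuous and positive for $t>0$, with derivative $\Theta:\nabla^2V(0)>0$ at $t=0$. It is therefore at least $c't$ for all $t$.

Now put $V_\epsilon(z)=\epsilon V(z/\sqrt\epsilon)$. This preserves $\beta$ and $\Lambda$, and $\sqrt\epsilon\,Z$ solves Eq. (1) with potential $V_\epsilon$ at temperature $\epsilon$. The lower bound in Eq. (6) follows. The upper bound is Eq. (3). ∎

**One and two coordinates.** The last result needs no periodicity, and no upper bound on $M$ or $W$. It uses Bates' theorem [19] that the critical values of a function on $\mathbb R^2$ with Lipschitz gradient have Lebesgue measure zero. The same holds on $\mathbb R$.

**Theorem 3.** *Let $d\le2$. Let $M,W,\sigma$ be locally Lipschitz, with $M\succeq\alpha I$ for some $\alpha>0$ and $\operatorname{tr}\Theta\le1$. Then every confining potential satisfies Eq. (7) for all $\epsilon,t>0$ and every initial state, with $C$ depending only on $\alpha,\beta,\Lambda$.*

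*Proof.* We first find $\delta=\delta(\beta,\Lambda)>0$ with the following property. For every $E>0$, the interval $[E,2E]$ contains a band $[E_1,E_1+\delta E]$ on whose preimage $|\nabla V|^2\ge\delta E$.

The substitution $V\mapsto V(\sqrt E\,\cdot)/E$ preserves Eq. (2), so take $E=1$. Suppose that the property fails for potentials $V_n$ with $\delta=1/n$. Every subinterval of $[1,2]$ of length $1/n$ then contains a value $V_n(z)$ with $|\nabla V_n(z)|^2<1/n$. All these points satisfy $|z|^2\le2/\beta$. By the Hessian bound, a subsequence of $V_n$ converges locally in $C^1$ to a function with Lipschitz gradient. Every point of $[1,2]$ is a critical value of the limit, contradicting Bates' theorem.

Now let $E\ge\max\{V(Z(0)),C_0\epsilon\}$ with $C_0$ large, and put $\lambda=\alpha/(2\epsilon)$. Fix a smooth non-decreasing $k$ that vanishes on $(-\infty,0]$ and equals $\exp$ on $[1,\infty)$. In the band, $\epsilon\,\Theta:\nabla^2V\le\epsilon\Lambda\le\frac\alpha2|\nabla V|^2$. Also $|\nabla V|^2\le2\Lambda V\le4\Lambda E$, because $V\ge0$. Hence

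$$
\mathcal L\big[k(\lambda(V-E_1))\big]\le\frac{\alpha\lambda}{2}|\nabla V|^2\big((k'')_+-k'\big)\le\frac{CE}{\epsilon}.
$$

Below the band the left side vanishes. Stopping at the top of the band gives

$$
\mathbb P\Big(\sup_{s\le t}V(Z(s))\ge2E\Big)\le\frac{CEt}{\epsilon}\exp(-\lambda\delta E)\le C't\exp(-cE/\epsilon).
$$

Integrating over $E\ge V(Z(0))+C''\epsilon\log(2+t)$, with $C''$ large, proves Eq. (7). ∎
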